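# Regret Matching++ Can Fail in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret Matching++ (RM++) accumulates only the positive part of each instantaneous regret. Kash, Sullins and Hofmann observed that its last iterate converges in games where other regret matching algorithms cycle, and asked when this is guaranteed. We show that it is not guaranteed even for self-play in two-player zero-sum games. For every $\eta>0$ we construct an open set of such games in which each player has a strictly dominant action but never gives it probability above $\eta$. With payoffs in $[-1,1]$, every iterate and every average of iterates has duality gap at least $2-2\eta$, where $2$ is the largest possible value. We also prove that the gap of the last iterate tends to zero if the game is symmetric or each player has at most nine actions.

## 1 Introduction

Regret matching [5] is the standard local learner in counterfactual regret minimization [16]. In zero-sum games its average strategy approaches equilibrium, while its current strategy may cycle. In their work on local no-regret learning (LONR), Kash, Sullins and Hofmann [8] proposed a variant, RM++, which discards negative instantaneous regrets. It uses no step size, regularizer or prediction, yet its last iterate converged in all their experiments. They asked for assumptions under which RM++ is no-regret or has last iterate convergence, and whether its clipping is a form of optimism.

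Self-play in zero-sum games is the natural candidate for such an assumption. RM++ can have linear regret against an adversary [10], but that adversary is free to choose the rewards. In self-play, RM++ discretizes the Brown–von Neumann–Nash (BNN) dynamics, which approach equilibrium in every zero-sum game. The difference is that each player's step size is the reciprocal of that player's own accumulated regret.

In this paper, we show that this difference can destroy convergence. Our main result (Theorem 1) gives zero-sum games in which RM++, from its standard initialization, almost ignores a strictly dominant action forever. Both players have linear regret, and averaging does not help. The failure persists under small changes to the payoffs. In particular, clipping does not carry the guarantees of optimism.

The construction works like pumping a swing. The strategies oscillate, and the two accumulated regrets act as masses. Adding to a player's mass dissipates energy in proportion to that player's current share of the energy. We introduce many copies of an action that has positive regret only when this share is nearly zero. The masses then grow linearly while the oscillation keeps its amplitude.

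Many actions are necessary for this behavior. We prove that RM++ converges in every zero-sum game with at most nine actions per player, and in symmetric zero-sum games of any size (Theorem 2). This covers the matching pennies and rock-paper-scissors experiments of [8].

## 2 Related work

The closest negative result is that of Morrill et al. [10], who showed that RM++ is not no-regret in the adversarial setting. We know of no earlier failure of RM++ in zero-sum self-play. Other regret matching algorithms can fail in the last iterate [4, 11], but the no-regret ones still converge on average. Nguyen et al. [11] use a dominated action to steer the first update, and we use the same device. Recent positive results concern predictive variants with a different update rule [9, 11, 13, 14].

The sum of squared positive regrets was introduced as a Lyapunov function by Brown and von Neumann [3]. Hofbauer and Sandholm [6] give a general treatment that includes zero-sum games. Our energy is a weighted version of this function. Zhang and Stella [15] analyze discrete BNN dynamics in which both players use the same prescribed step sizes. Dominated strategies can survive under BNN dynamics [2, 7], but those examples are necessarily not zero-sum.

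Our tools come from classical mechanics: averaging, adiabatic invariants and parametric resonance [1], and the use of a stiff force to impose a constraint [12]. Since our vector fields are only Lipschitz, we prove the versions we need.

## 3 Preliminaries

In the zero-sum game with matrix $A$, the row player chooses a distribution $x$ to maximize $x^\top Ay$, and the column player chooses $y$ to minimize it. A tilde marks the column player's version of a quantity. The instantaneous regrets are
$$r(x,y)=Ay-(x^\top Ay)\mathbf 1,\qquad \tilde r(x,y)=(x^\top Ay)\mathbf 1-A^\top x,$$
and the duality gap is $\operatorname{gap}(x,y)=\max_i r_i+\max_j\tilde r_j$.

RM++ starts with accumulators $X^0=0$ and $Y^0=0$ and sets
$$X^{t+1}=X^t+[r(x^t,y^t)]_+,\qquad Y^{t+1}=Y^t+[\tilde r(x^t,y^t)]_+ .$$
Here $x^t=X^t/S_t$ and $y^t=Y^t/T_t$, where $S_t=\|X^t\|_1$ and $T_t=\|Y^t\|_1$. A player whose accumulator is zero plays uniformly.

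We pass through several approximations, so we need a notion of stability that tolerates errors. Let $F$ be a vector field on an open set $\Omega$. A *$\delta$-solution* of $F$ is an absolutely continuous curve $w:[0,\tau_1]\to\Omega$, for any $\tau_1$, with $\|w'-F(w)\|\le\delta$ almost everywhere. We say $F$ has a *trap* at $w^*$ if there are $\delta>0$, a neighborhood $O$ of $w^*$ and a compact set $K\subset\Omega$ such that every $\delta$-solution starting in $O$ stays in $K$.

We obtain traps from the following averaging lemma, proved in Appendix A. Brackets $\langle\cdot\rangle$ denote the time average over a periodic orbit.

**Lemma 1.** *Let $J,g$ be locally Lipschitz vector fields on $\Omega$, let $L:\Omega\to\mathbb R$ be continuous, and let $\ell>0$. Let $C\subset\{L=\ell\}$ be a compact union of periodic orbits of $J$ with bounded periods. Suppose that near $C$ the function $L$ is $C^1$ and $\nabla L\cdot J=0$. Suppose also that $\langle\nabla L\cdot g\rangle\le-c<0$ on every orbit in $C$.*

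*Then there are $\delta,\Lambda_0>0$ such that, for $\Lambda\ge\Lambda_0$, every $\delta$-solution of $\Lambda J+g$ that starts in $\{L<\ell\}$ and meets $\{L=\ell\}$ only in $C$ satisfies $L<2\ell$ throughout.*

## 4 A zero-sum game where RM++ fails

Most of the work is to find a core game in which $S_t$ and $T_t$ grow linearly. Once we have it, we make so many copies of its actions that one added dominant action cannot compete with them.

### 4.1 The core game

The core has three parameters, chosen in this order: a large integer $N$, a small $\varepsilon>0$, and a large $\lambda\ge1$. Each player has four types of action. Type $i$ has a feature vector $f_i\in\mathbb R^2$, a bonus $c_i$, and $n_i$ copies.

| type | $f_i$ | $c_i$ | $n_i$ |
|---|---|---|---|
| 1 (heads) | $(1,\ N^{-3})$ | $-N^{-5}$ | $1$ |
| 2 (tails) | $(-1,\ N^{-3})$ | $-N^{-5}$ | $1$ |
| 3 (crowd) | $(0,\ N^{-5})$ | $0$ | $N^6$ |
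| 4 (anchor) | $(0,\ -N^{-2})$ | $0$ | $1$ |

With $M=\operatorname{diag}(1,\lambda)$, the payoffs are
$$B_{ij}=\varepsilon^{-1}f_i^\top Mf_j+c_i-c_j .$$
We sum accumulators over copies, so that $X,Y\in\mathbb R^4_{\ge0}$. The continuous-time version of RM++ is then
$$\dot X_i=n_i[r_i]_+,\qquad \dot Y_j=n_j[\tilde r_j]_+ .\tag{1}$$

Let $\bar x=\sum_i x_if_i$ and $\bar y=\sum_j y_jf_j$. We use the coordinates $w=(p,q,U,V,\theta)$ given by
$$p=\frac{M\bar y}{\varepsilon},\quad q=-\frac{M\bar x}{\varepsilon},\quad U=\bar x\cdot p+\sum_ix_ic_i,\quad V=\bar y\cdot q+\sum_jy_jc_j,\quad \theta=\tfrac12\log\frac TS .$$
In these coordinates $r_i=f_i\cdot p+c_i-U$ and $\tilde r_j=f_j\cdot q+c_j-V$. Define
$$\Phi(p,U)=\tfrac12\sum_in_i[f_i\cdot p+c_i-U]_+^2,\qquad h=-\partial_U\Phi=\sum_in_i[r_i]_+ .$$
We abbreviate $\Phi=\Phi(p,U)$ and $\tilde\Phi=\Phi(q,V)$, and likewise $h$ and $\tilde h$. The gradient $\nabla\Phi$ and the partial derivatives $\partial_1\Phi,\partial_2\Phi$ refer to the vector argument. We also set $\alpha=e^\theta$ and $\beta=e^{-\theta}$.

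We work on $\Omega=\{U<0,\ V<0\}$. Whatever the sign of $p_2$, the crowd or the anchor has regret at least $-U$. Hence
$$h\ge-U,\qquad \tilde h\ge -V.\tag{2}$$
It therefore suffices to keep $w$ in a compact subset of $\Omega$.

Let $\Sigma(\Phi,M)$ denote the system
$$\begin{aligned}
p'&=\beta\big(\varepsilon^{-1}M\nabla\tilde\Phi-\tilde hp\big), & U'&=2\alpha\Phi-\varepsilon\, q^\top M^{-1}p',\\
q'&=-\alpha\big(\varepsilon^{-1}M\nabla\Phi+hq\big), & V'&=2\beta\tilde\Phi+\varepsilon\, p^\top M^{-1}q',\\
\theta'&=\tfrac12(\beta\tilde h-\alpha h).
\end{aligned}$$
This definition makes sense in any dimension and for any $\Phi$ with locally Lipschitz first derivatives, taking $h=-\partial_U\Phi$.

**Lemma 2.** *Along (1), $w$ solves $\Sigma(\Phi,M)$ in the time $\tau$ defined by $d\tau=dt/\sqrt{ST}$. Moreover, for any system of this form, the energy $H=\alpha\Phi+\beta\tilde\Phi$ satisfies*
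$$H'=\mathcal Q(h,\tilde h;\Phi,\tilde\Phi):=\tfrac12(\alpha h+\beta\tilde h)(\alpha\Phi+\beta\tilde\Phi)-3(\alpha^2h\Phi+\beta^2\tilde h\tilde\Phi).\tag{3}$$

*Proof.* By (1), $\dot S=h$ and $\dot x_i=(n_i[r_i]_+-hx_i)/S$. Since $x\cdot r=0$, this gives
$$\dot{\bar x}=(\nabla\Phi-h\bar x)/S,\qquad \dot U=\dot x\cdot r+\bar x\cdot\dot p=2\Phi/S+\bar x\cdot\dot p .$$
The column player's equations are analogous. Now substitute $\bar x=-\varepsilon M^{-1}q$ and $\bar y=\varepsilon M^{-1}p$. The change of time replaces $1/S$ by $\alpha$ and $1/T$ by $\beta$, which proves the first claim.

For the second, differentiate $H$ and substitute for $U'$ and $V'$:
$$\begin{aligned}H'={}&\alpha(\nabla\Phi+\varepsilon hM^{-1}q)\cdot p'+\beta(\nabla\tilde\Phi-\varepsilon\tilde hM^{-1}p)\cdot q'\\&-2\alpha^2h\Phi-2\beta^2\tilde h\tilde\Phi+\theta'(\alpha\Phi-\beta\tilde\Phi).\end{aligned}$$
The first two terms equal $-\varepsilon q'^\top M^{-1}p'$ and $\varepsilon p'^\top M^{-1}q'$, so they cancel. The remaining terms sum to $\mathcal Q$. ∎

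### 4.2 A self-sustaining oscillation

By (3), energy is gained if $h$ is large mainly when $\Phi$ is small. We arrange this through the second feature. For large $\lambda$, the coordinate $p_2$ will stay close to the minimizer of $\Phi$, so we first study
$$\Psi(p,U)=\min_{\zeta\in\mathbb R}\Phi\big((p,\zeta),U\big).$$
In this subsection $p$ and $q$ are scalars. Put $D=-N^5U>0$ and $\tilde D=-N^5V>0$. Let $m=[r_1]_++[r_2]_+$, and evaluate $m$ and $h$ at the minimizer.

**Lemma 3.** *The minimizer $\zeta(p,U)$ is unique and Lipschitz. The function $\Psi$ is positive and convex, and its derivatives $\partial_p\Psi=\partial_1\Phi$ and $\partial_U\Psi=-h$ are Lipschitz. It satisfies*
$$2\Psi-p\,\partial_p\Psi=-N^{-5}(m-Dh).\tag{4}$$
*As $N\to\infty$, uniformly for bounded $p$ and $D$,*
$$\Psi=\tfrac12p^2+O(N^{-2}),\qquad \partial_p\Psi=p+O(N^{-2}),\qquad m=|p|+O(N^{-2}),$$
$$h=|p|+Ns+O(N^{-1}),\qquad\text{where } s=\tfrac12\big[D-N|p|+O(N^{-1})\big]_+ .$$

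*Proof.* Written out,
$$\Phi=\tfrac12\sum_\pm\big[\pm p+N^{-3}\zeta-N^{-5}(1-D)\big]_+^2+\tfrac12N^{-4}\Big([\zeta+D]_+^2+[N^{-3}D-\zeta]_+^2\Big).$$
Since $D>0$, at least one of the last two brackets is positive. Thus $\Phi$ is positive and $N^{-4}$-strongly convex in $\zeta$. It is also jointly convex with Lipschitz derivatives. The regularity claims follow, using the envelope theorem. At the minimizer $\partial_2\Phi=0$, so the left side of (4) equals $\sum_in_i[r_i]_+(c_i-U)$, which is the right side.

Let $s=[\zeta+D]_+$. The condition $\partial_2\Phi=0$ reads $[N^{-3}D-\zeta]_+=Nm+s$. The left side cannot vanish, since that would force $s>0$. Therefore
$$\zeta=N^{-3}D-Nm-s,\qquad s=\tfrac12\big[(1+N^{-3})D-Nm\big]_+ .$$
From $\zeta\le N^{-3}D$ we get $m=O(1)$, and then $\zeta=O(N)$. So the regrets of heads and tails are $\pm p+O(N^{-2})$. The estimates follow from this and from $h=m+Ns+N^{-2}(Nm+s)$. ∎

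The crowd thus contributes a spike $Ns$ to $h$ near $p=0$, where $\Psi$ is nearly zero. Next, we show that the spike balances the dissipation, and that the balance is stable.

**Lemma 4.** *For large $N$ there is a point $v^*$, with $\theta=0$ and $D=\tilde D=1/4$, such that $\Sigma(\Psi,1)$ has a trap at $v^*$ for all sufficiently small $\varepsilon$.*

*Proof.* On compact sets, the field is $\varepsilon^{-1}J+g+O(\varepsilon)$. The field $J$ fixes $U,V,\theta$ and moves $(p,q)$ with velocity $(\beta\,\partial_q\tilde\Psi,-\alpha\,\partial_p\Psi)$. The components of $g$ are
$$\big(-\beta\tilde hp,\ \ -\alpha hq,\ \ 2\alpha\Psi-\beta q\,\partial_q\tilde\Psi,\ \ 2\beta\tilde\Psi-\alpha p\,\partial_p\Psi,\ \ \tfrac12(\beta\tilde h-\alpha h)\big).$$
Since $J$ conserves $H$, letting $\varepsilon\to0$ in (3) gives $\nabla H\cdot g=\mathcal Q$.

Define the amplitudes $a=\sqrt{2H/\alpha}$ and $b=\sqrt{2H/\beta}$, so that $\alpha=b/a$ and $H=ab/2$. The $C^1$ map
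$$\Pi=(\log a,\log D,\log b,\log\tilde D)$$
is conserved by $J$. All limits below are as $N\to\infty$, uniformly for $\Pi$ in a compact set.

*Orbit averages.* By Lemma 3, for large $N$ each fiber of $\Pi$ is a closed convex curve on which $J\ne0$, hence a periodic orbit. The field $J$ converges uniformly to $(\beta q,-\alpha p)$. So the period tends to $2\pi$, and the orbit tends to $(a\sin\varphi,b\cos\varphi)$, with $\varphi$ increasing at unit speed.

The spike is supported on a strip $|p|=O(1/N)$, and $\int Ns\,dp\to D^2/2$. The orbit crosses this strip twice per period, with $p$ moving at speed $\beta b+o(1)=a+o(1)$. Hence $\langle Ns\rangle\to D^2/(2\pi a)$ and $\langle Ns\Psi\rangle\to0$. Writing $G=D^2/(4a^2)$, we obtain
$$\langle m\rangle\to\frac{2a}\pi,\qquad\langle h\rangle\to\frac{2a}\pi(1+G),\qquad\langle h\Psi\rangle\to\frac{2a^3}{3\pi}.\tag{5}$$

*Averaged drift.* Let primes now denote derivatives along $g$. By (3),
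$$(\log a^2)'=H'/H-\theta'=\alpha h-3(\alpha^2h\Psi+\beta^2\tilde h\tilde\Psi)/H .$$
The derivative of $pq$ along $J$ has mean zero, so $\langle\beta q\,\partial_q\tilde\Psi\rangle=\langle\alpha p\,\partial_p\Psi\rangle$. Together with (4), this gives $\langle D'\rangle=\alpha\langle m-Dh\rangle$. By (5),
$$\langle(\log a)'\rangle\to\frac{b(G-1)-2a}\pi,\qquad\langle(\log D)'\rangle\to\frac{2b}\pi\Big(\frac1D-1-G\Big).\tag{6}$$
The same formulas hold with $(a,D)$ and $(b,\tilde D)$ exchanged.

*Stability.* The limiting field (6) on $\mathbb R^4$ vanishes at the point $\Pi^*$ where
$$a=b=a^*:=\frac1{8\sqrt3},\qquad D=\tilde D=\frac14,$$
so that $G=3$. In terms of $e=\Pi-\Pi^*$, its linearization is
$$\frac\pi{a^*}e_1'=-8e_1+6e_2+2e_3,\qquad \frac\pi{a^*}e_2'=12e_1-20e_2,$$
together with the two exchanged equations. The sums $(e_1+e_3,e_2+e_4)$ and differences $(e_1-e_3,e_2-e_4)$ decouple, with matrices
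$$\begin{pmatrix}-6&6\\12&-20\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-10&6\\12&-20\end{pmatrix}.$$
Both traces are negative and the determinants are $48$ and $128$. All eigenvalues therefore have negative real part.

By Lyapunov's theorem, there are a positive definite quadratic form $L_0$ and an $\ell>0$ such that $L_0(e)$ has negative derivative along (6) on $\{L_0=\ell\}$. Put $L=L_0(\Pi-\Pi^*)$. For large $N$, the set $\{L\le2\ell\}$ is compact in $\Omega$, and by uniform convergence Lemma 1 applies with $C=\{L=\ell\}$.

Fix such an $N$ and any $v^*$ with $\Pi(v^*)=\Pi^*$. Apply Lemma 1 with $\Lambda=1/\varepsilon$ up to the first time that $L=2\ell$, counting the $O(\varepsilon)$ term as part of the error. For small $\varepsilon$ and $\delta$, no $\delta$-solution starting in $\{L<\ell\}$ reaches such a time. ∎

### 4.3 Restoring the second feature

We now return to the full system. Write $w=(v,z)$, with $v=(p_1,q_1,U,V,\theta)$ and $z=(p_2,q_2)$, and let $z^*(v)=(\zeta(p_1,U),\zeta(q_1,V))$. For large $\lambda$, the pair $z$ circles rapidly around $z^*(v)$. We must show that this second oscillation stays small for all time.

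**Lemma 5.** *Fix $N$ and $\varepsilon$ such that $\Sigma(\Psi,1)$ has a trap at $v^*$. For all sufficiently large $\lambda$, $\Sigma(\Phi,M)$ has a trap at $w^*=(v^*,z^*(v^*))$.*

*Proof.* Let $O,K,\delta_1$ be the data of the given trap, and let $K^+$ be a compact neighborhood of $K$ on which $U,V<0$. All estimates are uniform over $v\in K^+$.

On compact sets, the field is $(\lambda/\varepsilon)J+g+O(1/\lambda)$. Now $J$ fixes $v$ and moves $z$ with velocity $(\beta\,\partial_2\tilde\Phi,-\alpha\,\partial_2\Phi)$. The components $g_{p_1},g_{q_1},g_\theta$ are those of $\Sigma(\Phi,M)$, and the others are $g_z=(-\beta\tilde hp_2,-\alpha hq_2)$ and
$$g_U=2\alpha\Phi-\varepsilon q_1g_{p_1}-\beta q_2\,\partial_2\tilde\Phi,\qquad g_V=2\beta\tilde\Phi+\varepsilon p_1g_{q_1}-\alpha p_2\,\partial_2\Phi .$$
By Lemma 3, $g_v(v,z^*(v))$ is the field of $\Sigma(\Psi,1)$. We have $\nabla H\cdot J=0$, so letting $\lambda\to\infty$ in (3) gives $\nabla H\cdot g=\mathcal Q$.

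*The enclosed area.* Let $I(w)$ be the area of $\{\hat z:H(v,\hat z)\le H(w)\}$. It is continuous and conserved by $J$. The function $H(v,\cdot)$ is strongly convex with Lipschitz gradient. Hence $I$, $\|\nabla_zH\|^2$ and $H-\min_zH$ are all within constant factors of $\|z-z^*(v)\|^2$. Each level curve with $I>0$ is a periodic orbit of $J$. It is convex and has length $O(\sqrt I)$, so its period $P=\oint dl/\|\nabla_zH\|$ is $O(1)$.

By the implicit function theorem, the area of $\{H(v,\cdot)\le E\}$ is $C^1$ in $(E,v)$ when $E$ exceeds the minimum. Its derivatives are $P$ and $-P\langle\partial_vH\rangle$. Thus $I$ is $C^1$ where it is positive, and
$$\langle\nabla I\cdot g\rangle=P\big(\langle\mathcal Q\rangle-\langle\partial_vH\rangle\cdot\langle g_v\rangle\big).\tag{7}$$

*The area shrinks on average.* We have
$$\partial_vH=(\alpha\,\partial_1\Phi,\ \beta\,\partial_1\tilde\Phi,\ -\alpha h,\ -\beta\tilde h,\ \alpha\Phi-\beta\tilde\Phi).$$
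Green's theorem gives $\langle\beta q_2\,\partial_2\tilde\Phi\rangle=\langle\alpha p_2\,\partial_2\Phi\rangle=I/P$.

Substitute for $\langle g_U\rangle$ and $\langle g_V\rangle$ in the scalar product in (7), recalling that $v$ is constant on the orbit. The terms involving $g_{p_1}$ and $g_{q_1}$ are
$$\alpha\langle\partial_1\Phi+\varepsilon hq_1\rangle\langle g_{p_1}\rangle+\beta\langle\partial_1\tilde\Phi-\varepsilon\tilde hp_1\rangle\langle g_{q_1}\rangle=-\varepsilon\langle g_{q_1}\rangle\langle g_{p_1}\rangle+\varepsilon\langle g_{p_1}\rangle\langle g_{q_1}\rangle=0 .$$
What remains is
$$\langle\partial_vH\rangle\cdot\langle g_v\rangle=\mathcal Q\big(\langle h\rangle,\langle\tilde h\rangle;\langle\Phi\rangle,\langle\tilde\Phi\rangle\big)+\langle\alpha h+\beta\tilde h\rangle\,I/P .$$

The form $\mathcal Q$ is bilinear in $(h,\tilde h)$ and $(\Phi,\tilde\Phi)$. Along the orbit, $h$ and $\tilde h$ vary by $O(\sqrt I)$ because they are Lipschitz. The functions $\Phi$ and $\tilde\Phi$ stay within $O(I)$ of their minima. So $\langle\mathcal Q\rangle$ differs from $\mathcal Q$ of the averages by $O(I^{3/2})$, and (7) becomes
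$$\langle\nabla I\cdot g\rangle=-\langle\alpha h+\beta\tilde h\rangle\,I+O(I^{3/2}).$$
By (2), for every small $\ell>0$ Lemma 1 applies with $L=I$ and $C=\{v\in K^+,\ I=\ell\}$.

*The trap.* Take $\ell$ so small that, in addition, $g_v$ is within $\delta_1/2$ of the field of $\Sigma(\Psi,1)$ on $\{v\in K^+,\ I\le2\ell\}$. Then take $\lambda$ large and $\delta$ small.

Consider a $\delta$-solution starting with $v\in O$ and $I<\ell$, up to the first time that $v\in\partial K^+$ or $I=2\ell$. Lemma 1 gives $I<2\ell$ on this closed interval. Also, $v$ is a $\delta_1$-solution of $\Sigma(\Psi,1)$, so it stays in $K$. Hence there is no such time, and the curve stays in the compact set $\{v\in K,\ I\le2\ell\}$. ∎

### 4.4 Returning to discrete time

Because a trap tolerates errors, it also confines the discrete algorithm once the accumulators are large.

**Lemma 6.** *There are $N,\varepsilon,\lambda$, positive probability vectors $x^\circ,y^\circ\in\mathbb R^4$, and constants $\delta,c,\sigma_0>0$ with the following property. Let $\sigma\ge\sigma_0$, and let $(X^t,Y^t)_{1\le t\le k}$ be nonnegative and coordinatewise nondecreasing. Suppose that*
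$$\|X^1/\sigma-x^\circ\|_\infty\le\delta,\qquad\big|X_i^{t+1}-X_i^t-n_i[r_i(x^t,y^t)]_+\big|\le\delta\quad\text{for all $i$ and $t<k$},$$
*and likewise for $Y$, with regrets computed in $B$. Then $S_k,T_k\ge ck$.*

*Proof.* Fix $N$ as in Lemma 4. The point $w^*$ does not depend on $\varepsilon$ or $\lambda$. We first check that it comes from actual strategies. The row strategy must solve
$$\sum_ix_i=1,\qquad\bar x=-\varepsilon M^{-1}q,\qquad\sum_ix_ic_i=U+\varepsilon q^\top M^{-1}p,$$
where $p,q,U$ are the coordinates of $w^*$. The left sides form an invertible linear map on $\mathbb R^4$. For $\varepsilon=0$ the solution is
$$x_1=x_2=\frac18,\qquad x_4=\frac{N^2+3}{4(N^3+1)},\qquad x_3=\frac34-x_4,$$
which is positive. So the solution $x^\circ$ is positive for small $\varepsilon$, uniformly in $\lambda\ge1$. The same argument gives $y^\circ$. Since $\theta=0$ at $w^*$, the accumulators $(\sigma x^\circ,\sigma y^\circ)$ have coordinates $w^*$ for every $\sigma>0$.

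Fix $\varepsilon$ small enough for this and for Lemma 4. Then fix $\lambda$ by Lemma 5, and let $K$ be the compact set of the resulting trap.

Interpolate $(X^t,Y^t)$ linearly. For small $\delta$ we have $S,T\ge\sigma/2$, so the strategies move by $O(1/\sigma)$ within each step. The interpolation therefore solves (1) with error $O(\delta+1/\sigma)$. The derivatives of $w$ with respect to $X$ and $Y$ are $O(1/S)$ and $O(1/T)$. By Lemma 2, in the time $\tau$ the curve $w$ solves $\Sigma(\Phi,M)$ with error $O((\alpha+\beta)(\delta+1/\sigma))$.

The factor $\alpha+\beta$ is bounded on a compact neighborhood of $K$. So for small $\delta$ and large $\sigma_0$, the curve starts near $w^*$ and cannot leave $K$. By (2), there is $c>0$ with $h,\tilde h\ge2c$ on $K$. Taking $4\delta\le c$ and $\sigma_0\ge2c$, each of $S$ and $T$ starts at $c$ or more and gains at least $c$ per step. ∎

It remains to reach this starting point from uniform play and to add the dominant action.

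**Theorem 1.** *For every $\eta\in(0,1)$ there are $\nu>0$ and a square matrix $A$, with entries in $[-1,1]$ and at most six distinct rows and six distinct columns, such that the following holds. In every zero-sum game whose entries are within $\nu$ of $A$, each player has a strictly dominant action $\star$, and RM++ satisfies*
$$x^t_\star,\ y^t_\star\le\eta\qquad\text{and}\qquad r_\star(x^t,y^t),\ \tilde r_\star(x^t,y^t)\ge1-\eta\qquad\text{for all }t\ge0 .$$
*Consequently, each player has regret at least $(1-\eta)k$ after $k$ rounds. Every iterate, and every weighted average of iterates, has gap at least $2-2\eta$.*

*Proof.* Take the data of Lemma 6 and let $n=\sum_in_i$. Extend $B$ to a $5\times5$ matrix $\hat B$ by adding a type $0$, with
$$\hat B_{i0}=\frac{2\sigma x_i^\circ}{n_i}-\sum_{j=1}^4\frac{n_j}nB_{ij},\qquad\hat B_{0j}=-\frac{2\sigma y_j^\circ}{n_j}-\sum_{i=1}^4\frac{n_i}nB_{ij}.$$
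Let $u_0=1/2$ and $u_i=n_i/(2n)$, and choose $\hat B_{00}$ so that $u^\top\hat Bu=0$.

At the profile $(u,u)$, the core types have regrets $\sigma x_i^\circ/n_i$ and $\sigma y_j^\circ/n_j$. Regrets average to zero under $u$, so type $0$ has negative regret for both players. Fix $\sigma\ge\sigma_0$ so large that type $0$ also has regret at most $-1$, for both players, at every profile supported on the core.

Fix $\kappa>0$ with $\kappa\max_{ij}|\hat B_{ij}|\le\eta/4$. For a large integer $Z$, give each player $Zn_i$ copies of each core type $i$ and $Zn$ copies of type $0$, with payoffs $\kappa\hat B$. Add one action $\star$ for each player, with
$$A_{\star\star}=0,\qquad A_{\star j}=1,\qquad A_{i\star}=-1\qquad(i,j\ne\star).$$
Now consider any game within $\nu\le\eta/4$ of $A$. In it, $\star$ is strictly dominant for both players.

For each core type $i$, let $X_i^t$ be the sum of the accumulators of its copies, divided by $\kappa Z$. Define $Y^t$ likewise. Put $\mu=3/(c\kappa Z)$. The constants in $O(\cdot)$ below do not depend on $Z$, $\nu$ or $t$, and we take $Z$ large and $\nu$ small.

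In round $0$, the distribution over types is within $O(1/Z)$ of $u$. So no copy of type $0$ accumulates anything, and
$$(X^1,Y^1)=\sigma(x^\circ,y^\circ)+O(1/Z+\nu).$$

We claim that in every round $k\ge1$, type $0$ has probability zero and $x_\star^k,y_\star^k\le\mu$. Suppose this holds in rounds $1,\dots,k-1$. In each of those rounds, the regret of any action other than $\star$ is within $O(\mu+\nu)$ of $\kappa$ times its regret in $\hat B$ at the normalized core profile. Hence type $0$ still accumulates nothing, and $(X^t,Y^t)_{1\le t\le k}$ satisfies the hypotheses of Lemma 6.

Each player's core accumulators therefore total at least $\kappa Zck$. The accumulator of $\star$ is at most $3k$. This gives $x_\star^k,y_\star^k\le\mu$ and completes the induction.

For large $Z$, we thus have $x_\star^t,y_\star^t\le\eta/4$ for all $t\ge0$. In the game $A$,
$$r_\star=1-x_\star-(1-x_\star)(1-y_\star)\chi,$$
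where $\chi$ is the expected payoff given that neither player uses $\star$. We have $|\chi|\le\eta/4$, and the perturbation changes $r_\star$ by at most $2\nu\le\eta/2$. So $r_\star\ge1-\eta$, and similarly $\tilde r_\star\ge1-\eta$.

Finally, the gap is at least $r_\star+\tilde r_\star$. This sum is linear in $(x,y)$, so the bound passes to averages. ∎

## 5 Extensions

### 5.1 Markov games

View the game of Theorem 1 as a Markov game with one state and discount factor $\gamma$. The LONR update of [8] adds the same continuation value to the Q-value of every action, so it leaves the instantaneous regrets unchanged. LONR with RM++ therefore produces exactly the policies analyzed above.

At every iteration, the two players' gains from deviating sum to at least $(2-2\eta)/(1-\gamma)$. Thus LONR with RM++ has no convergence guarantee over all zero-sum Markov games, for either the last or the average policy.

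### 5.2 Small and symmetric games

The crowd makes the $\ell_1$ norm of the positive regrets much larger than their $\ell_2$ norm. If the ratio stays below a constant smaller than the $3$ in (3), dissipation wins. It also wins if the two players' masses always grow together.

**Theorem 2.** *If each player has at most nine actions, or if $A=-A^\top$, then RM++ satisfies $\operatorname{gap}(x^t,y^t)\to0$.*

The proof is in Appendix A. In particular, RM++ converges on the matrix $A$ of Theorem 1 once its duplicate actions are deleted.

## 6 Conclusion

We have shown that zero-sum self-play gives RM++ neither sublinear regret nor convergence of the last or average iterate. Its worst-case gap is as large as the payoff range permits. It does converge in small games and in symmetric games, which accounts for the normal-form experiments that motivated it.

Two questions remain. First, our parameters are chosen by successive limits, so we give no numerical bound on the size of the example. The smallest number of actions that permits failure is finite and at least ten, and it would be interesting to determine it. Second, our results do not settle whether LONR with RM++ converges in the general-sum NoSDE games studied in [8].

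## A Omitted Proofs

*Proof of Lemma 1.* Suppose $w(\tau_0)\in C$ lies on an orbit of period $P$. In the rescaled time $\Lambda(\tau-\tau_0)$, the curve has velocity $J(w)+O(1/\Lambda)$. By Grönwall's inequality, it follows the orbit to within $O(1/\Lambda)$ for one period, or until the curve ends. Since $\nabla L\cdot J=0$ and $\nabla L\cdot g$ is uniformly continuous near $C$, over a full period
$$L(w(\tau_0+P/\Lambda))-\ell\le\frac P\Lambda\big(-c+O(\delta)+o(1)\big).$$
Here $o(1)$ is as $\Lambda\to\infty$, uniformly over $C$. The right side is negative for small $\delta$ and large $\Lambda$.

Now suppose $L(w(\tau))>\ell$, and let $\tau_0<\tau$ be the last earlier time at which $L=\ell$. The bound above forces $\tau<\tau_0+P/\Lambda$. So $w(\tau)$ is within $O(1/\Lambda)$ of $C$, which gives $L(w(\tau))<2\ell$ for large $\Lambda$. ∎

*Proof of Theorem 2.* We drop the index $t$ and write $\Delta$ for the change over one round. Let $\xi=[r]_+$, $h=\|\xi\|_1$ and $\rho=\|\xi\|_2$. Constants may depend on $A$. When $S>0$, the identity $x\cdot r=0$ gives
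$$\Delta x=\frac{\xi-hx}{S+h},\qquad\Delta r=A\Delta y-\Big((x+\Delta x)^\top A\Delta y+\frac{\rho^2}{S+h}\Big)\mathbf 1 .\tag{8}$$

*Case 1: one of $S_t,T_t$ is bounded.* Say $T_t$ is. Then $\sum_t\tilde h<\infty$, so $\tilde h\to0$ and $\sum_t\|\Delta y\|<\infty$. If $S_t$ is also bounded, then $h\to0$ and we are done.

Otherwise let $\omega=\max_ir_i\ge0$. By (8),
$$\Delta\omega\le-\omega^2/S_{t+1}+O(\|\Delta y\|).$$
Hence $\omega$ converges and $\sum_t\omega^2/S_{t+1}<\infty$. Since $S_t=O(t)$, the limit is zero.

*Case 2: both tend to infinity.* Let $E=\rho^2/S+\tilde\rho^2/T$. It is positive, since otherwise play would freeze. We have $\|[r+\Delta r]_+\|_2\le\|\xi+\Delta r\|_2$ and $\xi-h(x+\Delta x)=S\Delta x$. So (8) gives
$$\rho_{t+1}^2\le\rho^2\Big(1-\frac{2h}{S+h}\Big)+2S\,\Delta x^\top A\Delta y+O\Big(\frac{\tilde\rho^2}{T^2}+\frac{\rho^4}{S^2}\Big).$$
Divide by $S+h$. Using $(h/S)\,|\Delta x^\top A\Delta y|=O(E/(ST))$, we obtain
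$$\frac{\rho_{t+1}^2}{S_{t+1}}\le\frac{\rho^2}S\Big(1-(3-o(1))\frac hS\Big)+2\Delta x^\top A\Delta y+O\Big(\frac E{ST}\Big).$$
The column player's inequality has the opposite cross term. Adding the two,
$$E_{t+1}\le E\Big(1-(3-o(1))\Gamma+O\Big(\frac1{ST}\Big)\Big),\qquad\Gamma=\frac1E\Big(\frac{h\rho^2}{S^2}+\frac{\tilde h\tilde\rho^2}{T^2}\Big).\tag{9}$$
Note that $\Gamma\le\max(h/S,\tilde h/T)\to0$.

Let $R=S+T$. We claim that
$$\Delta R/R\le\sqrt8\,\Gamma.\tag{10}$$
If $A=-A^\top$, the two players' trajectories coincide and $\Delta R/R=h/S=\Gamma$.

Suppose instead that each player has at most nine actions. Since $x\cdot r=0$, at most eight regrets are positive, so $\rho\le h\le\sqrt8\rho$. The same holds for the column player. Chebyshev's sum inequality, with weights $S,T$ and values $\rho/S,\tilde\rho/T$, gives
$$R\Big(\frac{\rho^3}{S^2}+\frac{\tilde\rho^3}{T^2}\Big)\ge E(\rho+\tilde\rho).$$
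Thus $\Gamma\ge(\rho+\tilde\rho)/R\ge\Delta R/(\sqrt8R)$, which is (10).

Now put $W=ER$. One of the two terms of $E$ is at least $E/2$, say the first. Then $\Gamma\ge\rho/(2S)\ge\sqrt W/(\sqrt8R)$. Also $3-\sqrt8>1/10$ and $1/(ST)=o(1/R)$. Combining (9) and (10), for large $t$,
$$W_{t+1}\le W_t\Big(1-\frac{\sqrt{W_t}/30-o(1)}{R_t}\Big).$$

Fix any positive level. Since $R_t=O(t)$, at late times $W$ shrinks by at least a constant multiple of $W/t$ per round while it is above that level. Below the level, it grows by a factor of at most $1+o(1)$. Hence $W_t\to0$. By the Cauchy–Schwarz inequality, $\operatorname{gap}^2\le(\rho+\tilde\rho)^2\le W$. ∎
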